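# Biological screens under dilution noise: sharp depth thresholds and optimal designs

Claude

*Autonomous unpublished manuscript*

Pooling saves assays but dilutes every specimen, and the lost signal has to be bought back with deeper measurement. We determine the price. We study non-adaptive screens of $n$ specimens with $n^\theta$ random positives and $n^\tau$ pools, for fixed $0<\theta<\tau<1$, in which each reading has Gaussian noise whose variance is proportional to the material in the pool. We find the minimum depth, including its leading constant, over all non-negative real pooling matrices and all decoders, both for almost exact and for exact recovery. The first threshold is attained by an explicit Reed-Solomon design with the naive decoder, and the second by a random code with exhaustive decoding. Every design that attains either threshold is asymptotically balanced and puts almost all of a typical specimen into a bounded number of pools.

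pooled sequencing | group testing | compressed sensing | Reed-Solomon codes | sharp thresholds

## Significance

Balance and light weight are usually regarded as concessions to the laboratory. In a Gaussian model of dilution, we prove that they are asymptotically necessary for minimal sequencing depth. We also compute that depth and the proportions in which a specimen should be divided.

## Introduction

Erlich et al. [4] distilled their experience with pooled screens into a list of desirable features, including balance, light weight, modularity and robustness to noise. They proved that the Reed-Solomon (RS) designs of Kautz and Singleton [8] have the structural features, and they examined noise experimentally. Two questions remain. How deeply must the pools be measured to overcome dilution? And could a less convenient design, perhaps a dense one with arbitrary volumes, do better?

Later theory has concentrated on the number of pools. For Boolean assays the optimal number is known [2], and there are sharp results under noise [3]. RS designs achieve the optimal order [6], with constants recently improved in [15]. In these works the error rate of an assay does not depend on how much its contents are diluted, and the designs have logarithmic weight. Light weight has been studied as an external constraint [5].

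Dilution does appear in the sequencing model of Shental, Amir and Zuk [13], who explored it by simulation. It also appears in photon-limited compressed sensing, where risk bounds are known up to constant or logarithmic factors for particular classes of matrices [7, 11], and where sparse matrices were seen to have an advantage [11]. To our knowledge, none of this work gives a sharp threshold over all designs or identifies the optimal ones.

Here we do both for a Gaussian model of dilution. The main text states the results and the appendix proves them.

## Challenges and Results

**A model of dilution.** A design is any $t\times n$ matrix $M$ with non-negative entries, where $M_{iv}$ is the amount of specimen $v$ measured in pool $i$. The set $\Lambda$ of positives is uniformly random among sets of size $d$. The readings are

$$y_i=\sum_{v\in\Lambda}M_{iv}+\sigma\sqrt{\mu_i}\,g_i,\qquad \mu_i=\sum_v M_{iv},\tag{1}$$

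with independent standard normal $g_i$. The *depth* is $c=\frac1n\sum_i\mu_i$.

In sequencing, $M_{iv}$ is a number of reads and $c$ is the coverage per individual. Every read can be miscalled, so negative specimens add noise too. Equation (1) is the normal approximation to the read model of [13] when carriers form a small share of each pool.

Throughout, $0<\theta<\tau<1$ are fixed, $t=\lfloor n^\tau\rfloor$ and $n\to\infty$. We define the *normalized depth* $A$ of a design by

$$c=2\sigma^2A^2\,\frac nt\,\ln n .$$

**Two goals.** *Exact recovery* means that $\Pr[\hat\Lambda=\Lambda]\to1$ for $d=\lfloor n^\theta\rfloor$.

*Almost exact recovery* means that $\mathbb E|\hat\Lambda\,\triangle\,\Lambda|=o(d)$. The same pools are read at many loci with different numbers of carriers, so we require this uniformly for $\lfloor n^{\theta_0}\rfloor\le d\le\lfloor n^\theta\rfloor$, where $\theta_0\in[0,\theta]$ is fixed. Our lower bounds hold even if the decoder is told $d$.

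**The threshold.** Put

$$G_k=1-\theta-k(\tau-\theta),\qquad \kappa=\frac{1-\theta}{\tau-\theta}>1 .$$

Each goal has a sequence of *demands* $E_0,E_1,\dots$. For almost exact recovery they are

$$E_0=1-\theta_0,\qquad E_k=\max(G_k,0)\quad(k\ge1).\tag{2}$$

For exact recovery they are

$$E_k=\begin{cases}\big(\sqrt\theta+\sqrt{1-k\tau}\big)^2&\text{if }1-k\tau\ge\theta\max\{1,(k-1)^2\},\\[2pt] 2(1+\theta-\tau)&\text{otherwise, if }k=1,\\[2pt] \frac{k}{k-1}\max(G_k,0)&\text{otherwise, if }k\ge2.\end{cases}\tag{3}$$

In both cases $E_k>0$ exactly when $k<\kappa$. Our main result (Theorems 1 and 2) is that, for either goal, the sharp threshold for the normalized depth is

$$A^*=\min\Big\{\sum_j b_j\ :\ b_1\ge b_2\ge\dots\ge0,\ \ \sum_{j>k}b_j^2\ge E_k\text{ for all }k\ge0\Big\}.\tag{4}$$

The $b_j$ are proportional to the aliquots of one specimen. Intuitively, an aliquot costs $b_j$ and supplies evidence $b_j^2$, which favors concentration. However, one pool can do little to locate a specimen, no matter how accurately it is read. Some evidence must therefore remain after the $k$ largest aliquots are set aside.

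The demands $E_0$ are the known thresholds for observing every specimen separately [1]. The other demands come from pooling.

## Almost exact recovery with Reed-Solomon designs

For the demands (2), problem (4) has a unique solution. Writing $\{\kappa\}$ for the fractional part of $\kappa$,

$$A^*=\sqrt{\tau-\theta_0}+\big(\lfloor\kappa\rfloor-1+\sqrt{\{\kappa\}}\,\big)\sqrt{\tau-\theta}.\tag{5}$$

The solution has one leading aliquot, $\lfloor\kappa\rfloor-1$ equal aliquots and a smaller remainder. Uncertainty about the number of positives enlarges only the leading aliquot.

An RS design with $\lfloor\kappa\rfloor+1$ layers attains (5). It uses the modularity described in [4]: each layer superposes a different number of batches, so that all pools hold nearly the same amount of material. The decoder reports a specimen if all its pools read above fixed cutoffs.

Channel capacity alone does not predict (5). For balanced designs, adding up the capacities of the $t$ pools with the low-intensity formula of [9] gives only $A\ge\kappa\sqrt{\tau-\theta}$. This is strictly below (5) unless $\theta_0=\theta$ and $\kappa$ is an integer.

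## Exact recovery

Exact recovery is governed by the positives that receive unusually unfavorable noise. There are two obstructions. A group of faint positives may be too numerous to be located from their largest aliquots. In addition, when $\theta+\tau>1$, the demand $E_1$ is set by swaps between a positive and a negative that share their largest pool. These are analogues of the sphere-packing and straight-line bounds for a single codeword [12]. We show that they apply to every design and that there are no further obstructions.

If $\kappa\le2$, the solution of (4) is

$$A^*=\sqrt{E_1}+\sqrt{\max(E_1,\,E_0-E_1)}.$$

For example, at $\theta=1/2$ and $\tau=3/4$ we obtain the following.

| Goal | Optimal aliquots | $(A^*)^2$ |
|---|---|---|
| Almost exact, $d=\lfloor\sqrt n\rfloor$ | $1:1$ | $1$ |
| Almost exact, all $d\le\sqrt n$ | $\sqrt3:1$ | $1+\sqrt3/2$ |
| Exact, $d=\lfloor\sqrt n\rfloor$ | $1:1$ | $6$ |

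## Structural properties of optimal designs

**Balance and light weight.** Suppose that a sequence of designs achieves either goal with $A\to A^*$. Theorem 3 shows that almost all pools hold asymptotically the same amount of material. It also shows that almost all specimens are divided, up to a vanishing error, according to a minimizer of (4). These minimizers have a bounded number of non-zero entries.

**The cost of heavy designs.** If all pools have the same size and every specimen gives $m=O(\log n)$ equal aliquots, then Proposition 3 with $k=0$ forces $A^2\ge(E_0-o(1))\,m$. Such designs with logarithmic weight waste at least a logarithmic factor in depth.

**Limitations.** The results are asymptotic and concern model (1), which omits pipetting error and the counting noise of the signal itself. We do not know whether linear codes or polynomial-time decoders attain the exact recovery threshold.

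## Appendix

**Mathematical background and definitions.** For vectors, $|\cdot|$ is the Euclidean norm. Divide reading $i$ by $\sqrt{2\sigma^2\mu_i\ln n}$, and give any empty pool a reading of pure noise. The model becomes

$$Y=a_\Lambda+\xi,\qquad a_\Lambda=\sum_{v\in\Lambda}a_v,$$

where the columns $a_v$ are non-negative and $\xi$ has density $\varphi(y)\propto n^{-|y|^2}$. We write $\varphi$ for this density in every dimension, and we use set subscripts for sums of other vectors in the same way. For fixed $u\ge0$, the probability that $\xi_i\ge u$ is at most $n^{-u^2}$ and equals $n^{-u^2+o(1)}$.

Let $R=\sum_va_v$. Then $\mu_i=2\sigma^2R_i^2\ln n$ and $M_{iv}=2\sigma^2R_ia_{iv}\ln n$. Every non-negative matrix $(a_{iv})$ therefore comes from a design, and

$$A^2=\frac{t|R|^2}{n^2},\qquad \frac1n\sum_v\|a_v\|_1=\frac{\|R\|_1}{n}\le A.\tag{6}$$

It follows that the positives overlap little:

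$$\mathbb E\sum_{x\in\Lambda}\langle a_x,a_{\Lambda\setminus x}\rangle\le\frac{d^2}{n^2}|R|^2=\frac{A^2d^2}{t}.\tag{7}$$

In lower bounds we may assume that decoders are deterministic.

**Definition 1.** *A* profile *is a non-increasing, non-negative, summable sequence $b$. Its* tails *are $T_k(b)=(\sum_{j>k}b_j^2)^{1/2}$. It is* admissible *if $T_k(b)^2\ge E_k$ for all $k$, and* optimal *if it also has $\|b\|_1=A^*$. The profile and tails of a column are obtained by sorting its entries.*

**Optimal profiles.** We begin with the optimization problem (4).

**Lemma 1.** *For either goal, optimal profiles exist, and their number of non-zero entries is bounded in terms of the exponents. If the differences $e_j=E_{j-1}-E_j$ are non-negative and non-increasing, the only optimal profile is $(\sqrt{e_j})_{j\ge1}$.*

*Proof.* Profiles with $\|b\|_1\le C$ satisfy $b_j\le C/j$, so they form a compact subset of $\ell_2$. Admissibility is a closed condition and $\|\cdot\|_1$ is lower semicontinuous. Hence the minimum is attained.

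Let $b$ be optimal, and let $k=\lceil\kappa\rceil-1\ge1$ be the last index with $E_k>0$. Then $E_k\le b_kA^*$. Suppose two non-zero entries were at most $b_k/\sqrt2$. Replacing them by one entry with the same sum of squares would preserve $T_0,\dots,T_k$ and lower $\|b\|_1$. So $b$ has at most $1+\sqrt2(A^*)^2/E_k$ non-zero entries.

For the last claim, let $b$ be admissible and $u>0$. If exactly $k$ of the $b_j^2$ exceed $u$, then

$$\sum_j\min(b_j^2,u)\ge ku+E_k\ge\sum_j\min(e_j,u).$$

Integrating with the identity $\sqrt x=\frac14\int_0^\infty\min(x,u)u^{-3/2}\,du$ gives $\|b\|_1\ge\sum_j\sqrt{e_j}$. Equality forces the two outer sums to agree for all $u$, and hence $b_j^2=e_j$. □

Lemma 1 gives (5). It also gives the formula for $\kappa\le2$ when $E_0\ge2E_1$. When $E_0<2E_1$, that formula holds because $(\sqrt{E_1},\sqrt{E_1})$ is admissible and every admissible $b$ has $E_1\le b_1(\|b\|_1-b_1)\le\|b\|_1^2/4$.

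The next calculation explains (3).

**Lemma 2.** *Let $E_k$ be given by (3). For $0\le\rho\le\theta$ and $0\le s\le\theta-\rho$, put*

$$s'=1+\theta-2\rho-k(\tau-\rho)-s.$$

*(i) If $s'>0$, then $\sqrt s+\sqrt{s'}\le\sqrt{E_k}$.*

*(ii) Suppose $E_k>0$, and exclude the case $k=1$, $\theta+\tau>1$. Then $\sqrt s+\sqrt{s'}$ comes arbitrarily close to $\sqrt{E_k}$ for choices with $\rho=\theta-s>0$ and $s'>s$.*

*Proof.* The coefficient of $\rho$ in $s'$ is $k-2$. For $k\le1$ the best choice is therefore $\rho=0$. Then $s+s'=1+\theta-k\tau$, and the maximum is at $s=\min\{\theta,(1+\theta-k\tau)/2\}$.

For $k\ge2$ a best choice is $\rho=\theta-s$, which gives $s'=G_k-(k-1)s$. This can be positive only if $G_k>0$. The concave function $\sqrt s+\sqrt{s'}$ is then largest at $s=\min\{\theta,G_k/(k(k-1))\}$.

Substituting these values gives (3). Outside the excluded case, the maximizer has $\rho=\theta-s$ and $0<s\le s'$. On the line $\rho=\theta-s$ we have $s'-s=G_k-ks$, so decreasing $s$ slightly proves (ii). □

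**Designs from Reed-Solomon codes.** Let $m=\lfloor\kappa\rfloor+1$, and let $b$ be the optimal profile for (2):

$$b_1^2=\tau-\theta_0,\qquad b_j^2=\tau-\theta\quad(1<j<m),\qquad b_m^2=\{\kappa\}(\tau-\theta).$$

Fix $\eta>0$ with $b_m^2+\eta^2<\tau-\theta$, and put $b_j'=b_j+2\eta$ for $j\le m$. Let $q$ be the power of two in $(t/(2\ln n),\,t/\ln n]$. Choose distinct $\omega_1,\dots,\omega_m\in\mathbb F_q$, and set $N_j=\lfloor tb'_j/(q\|b'\|_1)\rfloor$.

As in [4], specimen $v\in\{0,\dots,n-1\}$ corresponds to the polynomial $P_v$ whose coefficients are the base-$q$ digits of $v$. In layer $j$ it joins the pool

$$\big(P_v(\omega_j),\ \lfloor v/q\rfloor\bmod N_j\big),$$

with normalized entry $b'_j$. The decoder reports $v$ if its reading in layer $j$ is at least $b_j+\eta$ for every $j$.

**Proposition 1.** *This design has at most $t$ pools and $A=A^*+2m\eta+o(1)$. Uniformly for $\lfloor n^{\theta_0}\rfloor\le d\le\lfloor n^\theta\rfloor$, we have $\mathbb E|\hat\Lambda\,\triangle\,\Lambda|\le d\,n^{-\eta^2+o(1)}$.*

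*Proof.* A complete batch of $q$ specimens with the same $\lfloor v/q\rfloor$ takes each value at $\omega_j$ once. Every pool in layer $j$ thus has size within one of $n/(qN_j)$. There are $t-o(t)$ pools, each with $R_i=(1+o(1))\|b'\|_1n/t$, so (6) gives the value of $A$.

A positive is missed with probability at most $mn^{-\eta^2}$.

Now condition on $v\notin\Lambda$. Each aligned block of $q^\ell$ specimens is a coset of the polynomials of degree less than $\ell$. By interpolation, it contains one polynomial agreeing with $P_v$ at $\ell$ given points. Hence at most $\lceil n/q^\ell\rceil-1<n/q^\ell$ other specimens share $\ell$ given pools with $v$.

For a set $S$ of layers, take a union bound over the $d^{|S|}$ ways to assign these layers to positives. The probability that all pools of $v$ in $S$ contain a positive is at most $(1+o(1))(d/q)^{|S|}$. Pools without a positive read independent noise. Summing over $S$, we see that $v$ is reported with probability at most

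$$(1+o(1))\prod_{j=1}^m\Big(\frac dq+n^{-(b_j+\eta)^2}\Big).$$

Up to factors $n^{o(1)}$, the first factor is at most $dn^{-\tau}$, each middle factor is at most $n^{-(\tau-\theta)}$, and the last is at most $n^{-b_m^2-\eta^2}$. Since $\tau+(\kappa-1)(\tau-\theta)=1$, the product is at most $dn^{-1-\eta^2+o(1)}$. □

**Designs from random codes.** For exact recovery we use a Bhattacharyya bound in which both competing sets are required to leave typical residuals.

**Proposition 2.** *Let $A^*$ be defined by (3) and (4), and let $0<\eta<\sqrt{\tau-\theta}$. There are designs of bounded weight with $A=A^*+\eta+o(1)$ that allow exact recovery.*

*Proof.* Append $\eta$ to the non-zero entries of an optimal profile, and call the result $b=(b_1,\dots,b_m)$. Layer $j$ has $t_j=\lfloor tb_j/\|b\|_1\rfloor$ pools. Each specimen independently joins a uniformly random pool in each layer, with entry $b_j$. By the Chernoff bound, $A=\|b\|_1+o(1)$ with probability $1-o(1)$. It remains to show that the error probability, averaged over the design, tends to zero.

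*A margin.* Put $\nu=\eta^2/4$. We claim that there is $\gamma>0$ such that

$$|z|^2+|z+b_{S^c}|^2+|S|(\tau-\rho)\ge1+\theta-2\rho+\nu\tag{8}$$

for all $\rho\in[0,\theta]$, $S\subseteq[m]$ and $z\in\mathbb R^{S^c}$ with $|z|^2\le\theta-\rho+\gamma$. Here $b_{S^c}$ is the restriction of $b$ to the complement of $S$.

First omit the appended entry and take $\gamma=\nu=0$. Then $|b_{S^c}|\ge\sqrt{E_{|S|}}$, and (8) follows from Lemma 2(i) with $s=|z|^2$ and the triangle inequality. The appended entry adds at least $\eta^2/2$ to the left side, whether or not it lies in $S$. Uniform continuity then supplies $\gamma$.

*The decoder.* For a $d$-set $\Lambda'$ and $x\in\Lambda'$, let $z_x$ be the restriction of $Y-a_{\Lambda'}$ to the $m$ pools of $x$. Call $\Lambda'$ *plausible* if, for every integer $r=n^\rho\in[1,d]$, at most $rn^{-\gamma/2}$ of its members have $|z_x|^2>\theta-\rho+\gamma$. The decoder returns the most likely plausible set.

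For the true set, the expected number of such members is at most $rn^{-\gamma+o(1)}$. Apply Markov's inequality at the powers of two up to $2d$, and use monotonicity in $r$. This shows that $\Lambda$ is plausible with probability $1-o(1)$.

*One competitor.* Fix the design, $\Lambda$, and a set $\Lambda'$ with $|\Lambda\triangle\Lambda'|=2r$, where $r=n^\rho$. The probability that both sets are plausible and $\Lambda'$ is at least as likely as $\Lambda$ is at most

$$\int\mathbf 1[\text{both plausible}]\sqrt{\varphi(y-a_\Lambda)\,\varphi(y-a_{\Lambda'})}\,dy.\tag{9}$$

The square root factors over pools, and each factor integrates to at most one.

For $x\in\Lambda\triangle\Lambda'$, let $S_x$ be the set of layers in which $x$ shares a pool with another member of $\Lambda\triangle\Lambda'$. Call its other pools *private*. On these pools, the residual of the set containing $x$ is some vector $z$, and the residual of the other set is $z+b_{S_x^c}$.

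Plausibility forces $|z|^2\le\theta-\rho+\gamma$ for all $x$ outside an exceptional set of size at most $2rn^{-\gamma/2}$. There are at most $4^r$ choices of this set. For a non-exceptional $x$, (8) bounds the integral over its private pools by

$$n^{-\frac12\left(1+\theta-2\rho+\nu-|S_x|(\tau-\rho)\right)+o(1)}.$$

For an exceptional $x$ we use the bound one, which loses at most a factor $n^2$. Private pools of different members are disjoint. Hence, uniformly in $r$, (9) is at most

$$n^{-r(1+\theta-2\rho+\nu-o(1))}\cdot n^{\frac12(\tau-\rho)\sum_x|S_x|}.$$

*Averaging over the design.* In layer $j$, reveal the pools of the $2r$ members one at a time. Let $c_j$ count those that land in a pool already occupied by an earlier member. Then $\sum_x|S_x|\le2\sum_jc_j$, and

$$\mathbb E\,n^{(\tau-\rho)c_j}\le\Big(1+\frac{2r}{t_j}\cdot\frac{n^\tau}{r}\Big)^{2r}=e^{O(r)}.$$

The layers are independent. There are at most $\binom dr\binom nr\le e^{2r}n^{r(1+\theta-2\rho)}$ competitors for each $r$. The total error probability is therefore at most $o(1)+\sum_{r\ge1}n^{-r(\nu-o(1))}=o(1)$. □

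**Faint positives.** We turn to arbitrary designs. The first lower bound compares the likelihood with a reference measure, in the manner of Verdú and Han [16]. The reference omits a group of faint positives and retains only their $k$ largest aliquots. In this proposition alone, we also allow $\theta=0$.

**Proposition 3.** *Let $0\le\theta<\tau$, $d=\lfloor n^\theta\rfloor$ and $A\le\ln n$. Fix $k\ge0$, and fix $s$ with $s=0$ or $0<s<\theta$. Put $\rho=\theta-s$ and $s'=1-\rho-k(\tau-\rho)$, and assume $s'>s$. Suppose that at least $\alpha n$ columns have $T_k\le T$, for constants $\alpha>0$ and $0\le T<\sqrt s+\sqrt{s'}$.*

*(i) If $\theta>0$, every decoder has $\Pr[\hat\Lambda=\Lambda]\to0$.*

*(ii) If $s=0$, no decoder has $\mathbb E|\hat\Lambda\,\triangle\,\Lambda|=o(d)$.*

*Proof.* By (6), a set $B$ of at least $\alpha n/2$ of these columns also has $\|a_v\|_1\le C:=2A/\alpha$. For $v\in B$ write $a_v=h_v+w_v$, where $h_v$ consists of the $k$ largest entries, rounded down to multiples of $1/\ln n$. Then $0\le w_v\le a_v$ and $|w_v|\le T+o(1)$. Consequently

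$$(|w_v|-\sqrt s)^2\le s'-\gamma+o(1),\qquad \gamma:=s'-\max\{s,(T-\sqrt s)^2\}>0.\tag{10}$$

*Finding faint positives.* Let $\beta=n^{-(\tau-\theta)/2}$ and

$$X=\{x\in\Lambda\cap B:\ \langle a_x,a_{\Lambda\setminus x}\rangle\le\beta\}.\tag{11}$$

By (7), the overlap condition removes $o(d)$ positives in expectation. So $|X|\ge\alpha d/4$ with probability $1-o(1)$ if $\theta>0$, and with probability at least $\alpha/2$ if $d=1$.

Condition on $\Lambda$. Let $\Gamma$ be the Gram matrix of $(w_x)_{x\in X}$ and let $D$ be its diagonal. In the identity $\Gamma+\beta I=D+(\Gamma-D+\beta I)$, the last matrix is diagonally dominant, hence positive semidefinite, and has diagonal $\beta$. We can therefore couple the variables $\langle\xi,w_x\rangle$ with *independent* centered normals $g_x$ of variance $|w_x|^2/(2\ln n)$, so that each difference is a sum of two centered normals of variance $\beta/(2\ln n)$. With probability $1-o(1)$, all differences are at most $4\sqrt\beta$ in absolute value.

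Each event $g_x\le-\sqrt s\,|w_x|$ has probability at least $p:=\Pr[\xi_1\ge\sqrt s]=n^{-s+o(1)}$. Put $r=\lceil\alpha dp/8\rceil=n^{\rho+o(1)}$. Let $\mathcal F$ be the event that some $W\subseteq X$ of size $r$ satisfies

$$\langle\xi,w_x\rangle\le-\sqrt s\,|w_x|+4\sqrt\beta\qquad\text{for all }x\in W.$$

Then $\Pr[\mathcal F]\to1$ if $\theta>0$, and $\Pr[\mathcal F]\ge\alpha/4-o(1)$ if $d=1$.

*The reference measure.* On $\mathcal F$, equations (10) and (11) give

$$|\xi+w_W|^2-|\xi|^2\le\sum_{x\in W}\big(|w_x|^2+\beta+2\langle\xi,w_x\rangle\big)\le r(s'-s-\gamma+o(1)).$$

Equivalently,

$$\varphi(Y-a_\Lambda)\le n^{r(s'-s-\gamma+o(1))}\,\varphi(Y-a_{\Lambda\setminus W}-h_W).\tag{12}$$

The vector $h_W$ is determined by a multiset of $kr$ pairs, each consisting of a pool and a rounded value. There are at most $t(C\ln n+1)$ such pairs. So $h_W$ lies in a fixed set $\mathcal H$ of size at most $n^{kr(\tau-\rho+o(1))}$.

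Consider a decoder that outputs a list of at most $L$ sets. For each listed set, bound the last factor of (12) by the sum of $\varphi(Y-a_{\Lambda_0}-h)$ over all $(d-r)$-sets $\Lambda_0$ and all $h\in\mathcal H$. Integrating over $Y$ gives

$$\Pr[\mathcal F\text{ and }\Lambda\text{ is listed}]\le L\,\frac{\binom n{d-r}}{\binom nd}\,|\mathcal H|\,n^{r(s'-s-\gamma+o(1))}\le L\,n^{-r(\gamma-o(1))}.$$

The last step uses $\binom n{d-r}/\binom nd\le(d/(n-d))^r$ and $s'-s=1-\theta-k(\tau-\rho)$.

Taking $L=1$ proves (i). For (ii), suppose that the expected error is $o(d)$. Then, for some $\zeta\to0$, the list of all sets within distance $\zeta d$ of $\hat\Lambda$ contains $\Lambda$ with probability $1-o(1)$. As $s=0$, we have $r\ge\alpha d/16$, so $L\le(n+1)^{\zeta d}=n^{o(r)}$. This contradicts the lower bound on $\Pr[\mathcal F]$. □

**Specimens that share their largest pool.** One case remains: $k=1$ with $\theta+\tau>1$. The competing specimens may overlap in arbitrary ways. We remove the overlaps with the following comparison, which is a case of the contraction inequality for the Wills functional in [10]. We include a short derivation.

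**Lemma 3.** *For a finite family of points, put $\mathcal W(u)=\int\max_i\varphi(y-u_i)\,dy$. If the points $u'_i$ are distinct and $|u_i-u_j|\le|u'_i-u'_j|$ for all $i,j$, then $\mathcal W(u)\le\mathcal W(u')$. The two families may lie in different dimensions.*

*Proof.* The function $\mathcal W$ is continuous, and it is unchanged if the same extra coordinate is appended to all points. Dilating $u'$ slightly, we may assume that the inequalities are strict for $i\ne j$.

Append the coordinate $\sqrt{L^2-|u_i|^2}$ to $u_i$, and do likewise for $u'_i$. As $L\to\infty$, the new coordinates differ from $L$ by $o(1)$. So $\mathcal W$ changes by $o(1)$ and the strict inequalities persist. All points now have norm $L$, which gives

$$\langle u_i,u_j\rangle\ge\langle u'_i,u'_j\rangle,\qquad \mathcal W(u)=n^{-L^2}\,\mathbb E\,n^{2\max_i\langle\xi,u_i\rangle}.$$

Slepian's inequality [14] says that, of two centered Gaussian vectors with equal variances, the one with larger covariances has the stochastically smaller maximum. The claim follows. □

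**Proposition 4.** *Let $\theta+\tau>1$, $d=\lfloor n^\theta\rfloor$ and $A=O(1)$. Suppose that at least $\alpha n$ columns have $T_1^2\le E$, for constants $\alpha>0$ and $E<2(1+\theta-\tau)$. Then every decoder has $\Pr[\hat\Lambda=\Lambda]\to0$.*

*Proof.* Since $\theta>1-\tau$, we can choose $T,\delta>0$ with

$$\max\{E+\delta^2+\delta,\ 4(1-\tau)\}<T^2<2(1+\theta-\tau).$$

By (6), at least $\alpha n/2$ of the given columns have $\|a_v\|_1=O(1)$. Write each as $h_v+w_v$, where $h_v$ is the largest entry rounded down to a multiple of $\delta$. Then $0\le w_v\le a_v$ and $|w_v|^2\le E+\delta^2$.

The vector $h_v$ takes $O(t)$ values. We can therefore find a set $B$ of at least $\alpha n/4$ of these specimens, partitioned into *cells* of a common size $N=\Theta(n/t)$, with $h_v$ constant on each cell.

*An easier experiment.* Draw $\beta$ uniformly from $[0,\delta]$, independently of everything else, and define $X(\Lambda)$ by (11). For fixed $\beta$, group the $d$-sets into classes according to the pair $(\Lambda\setminus X(\Lambda),\,h_{X(\Lambda)})$.

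Let $\Lambda,\Lambda'$ lie in one class, with corresponding sets $X,X'$. Then $a_\Lambda-a_{\Lambda'}=w_{X\setminus X'}-w_{X'\setminus X}$. Both terms are non-negative vectors, so by (11)

$$|a_\Lambda-a_{\Lambda'}|^2\le|w_{X\setminus X'}|^2+|w_{X'\setminus X}|^2\le T^2|X\triangle X'|=|T\mathbf 1_X-T\mathbf 1_{X'}|^2.$$

The success probability of any decoder is at most $\binom nd^{-1}$ times the sum, over classes, of $\mathcal W$ applied to the means $a_\Lambda$ in the class. By Lemma 3, this is at most the success probability of maximum likelihood in the following experiment: one is told the class of $\Lambda$ and observes

$$Z=T\mathbf 1_{X(\Lambda)}+\xi\in\mathbb R^n.$$

We show that the latter probability, averaged over $\beta$, tends to zero.

*Swaps within a class.* Take $x\in\Lambda$ and $v\notin\Lambda$ in the same cell. Call the pair *valid* if $x\in X(\Lambda)$ and

$$X(\Lambda-x+v)=X(\Lambda)-x+v.$$

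A valid swap preserves the class.

Put $J=\langle a_x+a_v,a_{\Lambda\setminus x}\rangle$. Specimen $x$ or $v$ can fail the test in (11) only if $\beta<J$. The swap changes the overlaps of the other positives by at most $J$ in total. So the values of $\beta$ that make the pair invalid have measure at most $2J$. Summing over pairs, the expected number of invalid pairs is

$$O\big(N(d/n)^2|R|^2\big)=O(Nd^2/t)=o(Nd).$$

The expected number of pairs of positives in a common cell is $O(d^2/t)=o(d)$. Hence, with probability $1-o(1)$, at least $\alpha d/8$ cells contain exactly one positive $x$ and at least $N/2$ valid partners $v$.

Maximum likelihood fails if, in one such cell, $Z_x<T/2$ and some valid partner has $Z_v>T/2$. Given $\Lambda$ and $\beta$, these events are independent across cells. Because $T^2/4>1-\tau$, each has probability $n^{1-\tau-T^2/2+o(1)}$. Since $\theta+1-\tau-T^2/2>0$, one of them occurs with probability $1-o(1)$. □

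**The thresholds.** Propositions 1–4 give the main results. All three theorems concern model (1) with $t=\lfloor n^\tau\rfloor$ and fixed $0<\theta<\tau<1$.

**Theorem 1.** *Fix $\theta_0\in[0,\theta]$ and let $A^*$ be given by (5). Every sequence of designs that allows almost exact recovery has $\liminf A\ge A^*$. For every $\varepsilon>0$, RS designs with $\lfloor\kappa\rfloor+1$ layers achieve almost exact recovery with $\limsup A\le A^*+\varepsilon$, using a decoder that does not know $d$.*

**Theorem 2.** *Let $d=\lfloor n^\theta\rfloor$ and let $A^*$ be given by (3) and (4). If $\limsup A<A^*$, then every decoder has $\Pr[\hat\Lambda=\Lambda]\to0$. For every $\varepsilon>0$, there are designs of bounded weight with $\limsup A\le A^*+\varepsilon$ that allow exact recovery.*

*Proof of Theorems 1 and 2.* The constructions are Propositions 1 and 2.

For the lower bounds, consider any subsequence on which $A$ is bounded and recovery succeeds. In Theorem 2, it is enough that the success probability stays bounded away from zero. We claim that

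$$\text{all but }o(n)\text{ columns have }T_k\ge\sqrt{E_k}-o(1)\text{ for every }k<\kappa.\tag{13}$$

Otherwise, along a further subsequence, a constant fraction of the columns violates one of these finitely many bounds by a constant.

For the demands (2), this contradicts Proposition 3(ii). We apply it at the exponent $\theta_0$ when $k=0$, and at $\theta$ when $k\ge1$.

For the demands (3), it contradicts Proposition 4 if $k=1$ and $\theta+\tau>1$. In all other cases it contradicts Proposition 3(i), with $s$ chosen by Lemma 2(ii).

By (13), the profiles of all but $o(n)$ columns become admissible after multiplication by $1+o(1)$. These columns have $\|a_v\|_1\ge A^*-o(1)$, and (6) gives $A\ge A^*-o(1)$. □

**Theorem 3.** *Suppose that a sequence of designs achieves either goal with $A\to A^*$, the threshold for that goal. Then:*

*(i) $\sum_i|\mu_i-nc/t|=o(nc)$.*

*(ii) For all but $o(n)$ specimens, the sorted column of $M/c$ is within $o(1)$ in $\ell_1$ of $b/A^*$ for some optimal profile $b$.*

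*Proof.* Let $\bar R=An/t$ be the root mean square of the $R_i$. The preceding proof shows that $\sum_iR_i\ge(1-o(1))\,t\bar R$. Therefore

$$\sum_i(R_i-\bar R)^2=2t\bar R^2-2\bar R\sum_iR_i=o(t\bar R^2).\tag{14}$$

By Cauchy-Schwarz, $\sum_i|R_i^2-\bar R^2|=o(t\bar R^2)$. This is (i), because $\mu_i$ is proportional to $R_i^2$.

The mean of $\|a_v\|_1$ is at most $A^*+o(1)$. Together with (13), this shows that all but $o(n)$ columns satisfy the bounds in (13) and have $\|a_v\|_1=A^*+o(1)$.

Take any sequence of such columns. Their profiles have a subsequence that converges in $\ell_2$. The limit is admissible and has $\ell_1$ norm at most $A^*$, so it is optimal. The entries are non-negative and the $\ell_1$ norms converge to that of the limit, so the convergence also holds in $\ell_1$. Hence these profiles are within $o(1)$ in $\ell_1$ of the set of optimal profiles.

Finally, $M_{iv}/c=(R_i/\bar R)\,a_{iv}/A$. By (14) and Cauchy-Schwarz,

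$$\sum_{i,v}\Big|\frac{M_{iv}}c-\frac{a_{iv}}A\Big|=\frac1{A\bar R}\sum_iR_i\,|R_i-\bar R|=o(n).$$

Sorting does not increase $\ell_1$ distances, so (ii) follows. □
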